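# Near-Optimal Weights for Weighted PCA: A $d^{\varepsilon}$-Approximation of the $2\to q$ Norm for Even $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing importance weights to maximize the leading eigenvalue of weighted PCA, under an $\ell_{q/(q-2)}$ budget, contains the problem of computing the $2\to q$ norm of a matrix. For each fixed even $q\ge4$ and fixed $\varepsilon>0$, we approximate both within a factor $O(d^\varepsilon)$ in polynomial time, on every input of dimension $d$. We also show that every distribution on $\mathbb R^d$ with bounded $q$-th moments has a constant-degree sum-of-squares certificate of this fact, with a loss of $O(d^\varepsilon)$. The best earlier loss known to us is $d^{1/4-1/(2q)}$. The degree, and hence the exponent of the running time, is a very large function of $q$ and $\varepsilon$.

## 1 Weight Selection: Problem and Earlier Work

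In this section, we formulate the choice of weights as an optimization problem. The MWPCR method of Zhu et al. (2017) applies PCA to $XQ$, where $X$ is a centered $n\times p$ data matrix and $Q$ combines spatial and importance weights. Their classification theory takes $Q$ as given, and their importance weights come from separate voxelwise tests. We ask whether all the weights can be optimized jointly.

Let $Q_1,\dots,Q_L$ be candidate matrices, such as smoothing kernels at different locations and scales, and put $Q=[\sqrt{w_1}Q_1,\dots,\sqrt{w_L}Q_L]$. The variance of the first weighted principal component is $\lambda_1(\sum_l w_lM_l)$, where $M_l=XQ_lQ_l^TX^T/n$. For positive semidefinite $d\times d$ matrices $M_l$, we therefore consider

$$
\mathrm{OPT}=\max_{w\ge0,\ \|w\|_{q/(q-2)}\le1}\lambda_1\Big(\sum_l w_lM_l\Big)=\max_{\|u\|=1}\Big\{\sum_l (u^TM_lu)^{q/2}\Big\}^{2/q}. \tag{1}
$$

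The second equality is Hölder duality. Feature weights give $d=n$. Weights on subjects, with $M_l=x_lx_l^T$, give $d=p$.

For pure importance weights, the $w_l$ are the eigenvalues of $QQ^T$. The budget then moves from $\mathrm{tr}\{(QQ^T)^2\}$ at $q=4$ to $\mathrm{tr}(QQ^T)$ as $q\to\infty$. These two quantities control noise accumulation in equation (48) of the supplement to Zhu et al. (2017).

If $M_l=a_la_l^T$ and $A$ has rows $a_l$, then OPT is the square of $\|A\|_{2\to q}=\max_{\|u\|=1}\|Au\|_q$. Barak et al. (2012) related this norm to small-set expansion and quantum separability. They also showed that, under the exponential time hypothesis, no polynomial-time algorithm approximates the $2\to4$ norm within a constant.

The same norm governs clustering and robust estimation by higher moments. The algorithms of Hopkins and Li (2018) and Kothari et al. (2018) need moment bounds that have sum-of-squares certificates. Such certificates are known under a Poincaré inequality (Kothari et al., 2018), sub-Gaussian tails (Diakonikolas et al., 2025), or log-concavity (Storozhenko, 2026). For arbitrary distributions, the best result known to us is due to Hopkins and Tiegel (2026). Their certificate has degree $O(q)$ and loses a factor $d^{1/4-1/(2q)}$ in the norm, which is $d^{1/8}$ for $q=4$. We reduce the exponent to any fixed $\varepsilon>0$, at a much higher degree that is still independent of $d$.

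## 2 Theoretical Properties for Optimal Weighting

In this section, we state an inequality for arbitrary tensors. We then apply it to moment certificates, to problem (1), and to classification without labels.

### 2.1 Setup

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{op}$ is the spectral norm.
- For $F\in(\mathbb R^d)^{\otimes m}$, we write $F(u)=\langle F,u^{\otimes m}\rangle$. The norm $\|F\|_{\rm inj}$ is the maximum of $\langle F,u_1\otimes\dots\otimes u_m\rangle$ over unit vectors.
- $F^{[N]}$ is $F^{\otimes N}$ viewed as a tensor of order $m$ over $(\mathbb R^d)^{\otimes N}$. Its $i$-th mode groups the $i$-th modes of the $N$ copies.

A *pseudo-expectation* of even degree $K$ is a linear functional $\tilde E$ on polynomials in $u\in\mathbb R^d$ of degree at most $K$ such that

$$\tilde E1=1,\qquad \tilde Eg^2\ge0,\qquad \tilde E\{(\|u\|^2-1)g\}=0$$

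whenever the degrees allow. Let $\mathrm{sos}_K(F)=\max_{\tilde E}\tilde EF(u)$. This is a semidefinite program of size $d^{O(K)}$, and its value is at least $\max_{\|u\|=1}F(u)$.

Running times count arithmetic operations. As is customary for sum-of-squares algorithms, we ignore numerical error in semidefinite programming and eigendecomposition.

### 2.2 Theory Under an Ideal Scenario

In this subsection, the tensor or the population moments are known.

**Theorem 1** *Let $m\ge2$ and $0<\varepsilon\le1$. There are an even integer $K\ge m$ and a constant $C\ge 1$, depending only on $m$ and $\varepsilon$, such that for every $d$ and every $F\in(\mathbb R^d)^{\otimes m}$,*

$$\mathrm{sos}_K(F)\le Cd^\varepsilon\max_{N\le K}\|F^{[N]}\|_{\rm inj}^{1/N}. \tag{2}$$

*Moreover, given $\tilde E$ of degree $K$ with $\tilde EF(u)=\lambda>0$, one can compute in time $d^{O(K)}$ an integer $N\le K$ and unit vectors $\xi_1,\dots,\xi_m$ with*

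$$\langle F^{[N]},\xi_1\otimes\dots\otimes\xi_m\rangle\ge\{\lambda/(Cd^\varepsilon)\}^N.$$

Theorem 1 says that a polynomial gap between $\mathrm{sos}_K(F)$ and $\|F\|_{\rm inj}$ can persist at all constant degrees only if the injective norm fails to be multiplicative. The powers in (2) cannot be omitted, since Gaussian tensors of order at least three have such a gap (Hopkins et al., 2017; Potechin and Rajendran, 2020). Our proof gives $\log\log K=O(m^2\varepsilon^{-1}\log(m/\varepsilon))$, so the resulting algorithms are not practical.

From now on, $q\ge4$ is even, and $K$ and $C$ are the constants of Theorem 1 for $m=q$.

**Theorem 2** *Let $x$ be any random vector in $\mathbb R^d$ with $E\langle x,u\rangle^q\le B^q\|u\|^q$ for all $u$. Then*

$$\|u\|^{K-q}\big\{Cd^\varepsilon B^q\|u\|^q-E\langle x,u\rangle^q\big\} \tag{3}$$

*is a sum of squares of polynomials in $u$.*

Theorem 2 assumes nothing about the dependence among coordinates, and it needs no moment beyond the $q$-th. It applies to any finite data set by taking the empirical distribution. The corresponding factor multiplying $B^q$ in Hopkins and Tiegel (2026) is $d^{q/4-1/2}$.

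### 2.3 Theory Under a Real Scenario

In this subsection, we compute weights from observed data, with no model for the data.

**Theorem 3** *Fix an even $q\ge4$ and $0<\varepsilon\le1$. The following can be done in polynomial time.*

*(a) Given positive semidefinite $d\times d$ matrices $M_1,\dots,M_L$, find weights $w$ feasible for (1) with*

$$\lambda_1\Big(\sum_lw_lM_l\Big)\ge(Cd^\varepsilon)^{-2/q}\,\mathrm{OPT}.$$

*(b) Given $A\in\mathbb R^{L\times d}$, find a unit vector $u$ with $\|Au\|_q\ge(Cd^\varepsilon)^{-1/q}\|A\|_{2\to q}$.*

*(c) Given a form of fixed degree $m\ge 2$ in $d$ variables with nonnegative coefficients, approximate its maximum on the unit sphere within a factor $O_{m,\varepsilon}(d^\varepsilon)$.*

For feature weights, the factor in Theorem 3 (a) is an arbitrarily small power of the sample size. It does not depend on the number of voxels or of candidate smoothers. The guarantee concerns the eigenvalue criterion (1) and does not by itself bound a prediction error. Theorem 3 (c) is a by-product. It improves the factor $O(d^{m/4-1/2})$ of Bhattiprolu et al. (2017) for $m\ge3$.

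### 2.4 Classification Accuracy

In this subsection, we classify unlabeled observations whose noise may have any spatial dependence. Let $x_1,\dots,x_n\in\mathbb R^p$ form $k$ classes of size $n_0=n/k$, with $k$ known. Let $c(i)$ be the class of $x_i$, let $\mu_a$ be the sample mean of class $a$, and put $z_i=x_i-\mu_{c(i)}$. The misclassification rate of a partition is the fraction of misplaced observations under the best one-to-one matching of classes to its groups. We use three assumptions.

(A.1) $n^{-1}\sum_i\langle z_i,u\rangle^q\le1$ for every unit vector $u$.

(A.2) $\|\mu_a-\mu_b\|\ge\Delta>2$ for all $a\ne b$.

(A.3) $\|n^{-1}\sum_iz_iz_i^T-\sigma^2I_p\|_{op}\le1/k$ for some $\sigma$.

**Theorem 4** *Fix an even $q\ge4$ and $0<\varepsilon\le1$, and let $C'=4^{q+2}C$. There are randomized polynomial-time procedures whose expected misclassification rate is at most*

*(a) $C'k^2p^\varepsilon\Delta^{-q}$ under (A.1) and (A.2);*

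*(b) $C'k^{2+\varepsilon}(\Delta-2)^{-q}$ under (A.1)–(A.3).*

Theorem 4 (b) shows that, for whitened noise, a separation of order $k^{(2+\varepsilon)/q}$ gives a small error under a moment bound alone. Assumption (A.1) concerns the sample, and for isotropic noise it requires $n$ of order at least $p^{q/2}$. Part (b) uses it only on the span of the first $k$ principal components. The passage from certificates to clustering follows the idea of Hopkins and Li (2018) and Kothari et al. (2018). We have not optimized the power of $k$.

## 3 Proofs

Section 3.1 gives three lemmas. Section 3.2 proves Theorem 1, and Sections 3.3 to 3.5 deduce the other theorems.

### 3.1 Lemmas

In the first two lemmas, the degree of $\tilde E$ is assumed large enough for the expressions that appear. We verify this in Section 3.2. The first lemma is standard (see Barak et al., 2014).

**Lemma 1** *Let $\Lambda$ be a linear functional with $\Lambda1=1$ that is nonnegative on squares. If $M\ge2$ is a power of two and $j\le M$, then*

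$$|\Lambda(g_1\cdots g_j)|\le\prod_i(\Lambda g_i^M)^{1/M}.$$

**Proof of Lemma 1.** Pad with ones so that $j=M$. The case $M=2$ is the Cauchy–Schwarz inequality. For larger $M$, apply that inequality to the two halves of the product, and then apply the case $M/2$ to the polynomials $g_i^2$. ∎

For a vector $v$ of polynomials in $u$, let $S_r(v)$ be the sum of the $r$ largest eigenvalues of the positive semidefinite matrix $\tilde E[vv^T]$. If $r$ exceeds the size of the matrix, $S_r(v)$ is its trace. Thus $S_r(v)$ is the variance explained by $r$ principal components. For an orthogonal projection $P$,

$$\tilde E\|Pv\|^2\le S_{\mathrm{rank}(P)}(v),\qquad S_r(Pv)\le S_r(v). \tag{4}$$

We call $v$ *$(\beta,J)$-spread* if $S_r(v^{\otimes N})\le r^\beta$ for all $r\ge1$ and $1\le N\le J$.

**Lemma 2** *(a) If $v$ takes values in a subspace of dimension $h$, $\beta,\delta\ge0$, and $h^{\delta/2}v$ is $(\beta+\delta,J)$-spread, then $v$ is $(\beta,J)$-spread.*

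*(b) Let $M\ge m\ge2$ with $M$ a power of two. If $v_1,\dots,v_m$ take values in $\mathbb R^D$ and are $(1/2,M)$-spread, then*

$$\|\tilde E[v_1\otimes\dots\otimes v_m]\|\le(1+\ln D)^{m/4}.$$

**Proof of Lemma 2.** (a) It suffices to consider $r\le h^N$. Then $S_r(v^{\otimes N})\le h^{-\delta N}r^{\beta+\delta}\le r^\beta$.

(b) Let $\Lambda=\tilde E\otimes\tilde E$ act on polynomials in $(u,u')$. It is nonnegative on squares, because its moment matrix is a Kronecker product of positive semidefinite matrices. Put $g_i=\langle v_i(u),v_i(u')\rangle$. The squared norm in (b) equals $\Lambda(g_1\cdots g_m)$.

Now $\Lambda g_i^M$ is the squared Euclidean norm of $\tilde E[yy^T]$, where $y=v_i^{\otimes M/2}$. The $r$-th eigenvalue of this matrix is at most $S_r(y)/r\le r^{-1/2}$. Hence

$$\Lambda g_i^M\le1+(M/2)\ln D\le(1+\ln D)^{M/2},$$

and Lemma 1 finishes the proof. ∎

The third lemma is a constructive form of a known multiplicativity property (Beckner, 1975; King, 2003).

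**Lemma 3** *Let $s=q/2$ and $F=\sum_{l=1}^LM_l^{\otimes s}$, with each $M_l$ positive semidefinite. Suppose that unit vectors $\xi_i$ satisfy $\langle F^{[N]},\xi_1\otimes\dots\otimes\xi_q\rangle\ge c^N$ for some $c>0$. Then a unit vector $u$ with $F(u)\ge c$ can be found in time $(Ld)^{O(N)}$. In particular,*

$$\|F^{[N]}\|_{\rm inj}^{1/N}\le\max_{\|u\|=1}F(u).$$

**Proof of Lemma 3.** We have $F^{[N]}=\sum_{\mathbf l}M_{\mathbf l}^{\otimes s}$, where $M_{\mathbf l}=M_{l_1}\otimes\dots\otimes M_{l_N}$. The Cauchy–Schwarz and Hölder inequalities give

$$c^N\le\sum_{\mathbf l}\prod_{i=1}^q(\xi_i^TM_{\mathbf l}\xi_i)^{1/2}\le\max_i\sum_{\mathbf l}(\xi_i^TM_{\mathbf l}\xi_i)^s.$$

Let $\xi$ attain the maximum, and put

$$\phi_j=\sum_{l_1,\dots,l_j}\{\xi^T(M_{l_1}\otimes\dots\otimes M_{l_j}\otimes I)\xi\}^s.$$

Since $\phi_0=1$ and $\phi_N\ge c^N$, there is a first $j\ge0$ with $\phi_{j+1}\ge c^{j+1}$. For this $j$, we have $\phi_{j+1}\ge c\phi_j$ and $\phi_{j+1}>0$.

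Each tuple $(l_1,\dots,l_j)$ defines a positive semidefinite $d\times d$ matrix $\tau$ through

$$\mathrm{tr}(\tau Y)=\xi^T(M_{l_1}\otimes\dots\otimes M_{l_j}\otimes Y\otimes I)\xi .$$

Then $\phi_j=\sum_\tau(\mathrm{tr}\,\tau)^s$ and $\phi_{j+1}=\sum_\tau\sum_l\{\mathrm{tr}(\tau M_l)\}^s$. So some nonzero $\tau$, rescaled to trace one, satisfies $\sum_l\{\mathrm{tr}(\tau M_l)\}^s\ge c$. The left side is convex on positive semidefinite matrices. Hence some unit eigenvector $u$ of $\tau$ has $F(u)\ge c$. ∎

### 3.2 Proof of Theorem 1

It suffices to prove the second assertion. The case $d=1$ is trivial, so let $d\ge2$. Rescale $F$ so that $\tilde EF(u)=Cd^\varepsilon$.

The vector $u$ is spread with exponent $0$. By Lemma 2 (b), vectors that are spread with exponent $1/2$ correlate only weakly with any tensor of unit norm. We move between these exponents in increments of size $\delta$, each time replacing one vector by the leading principal components of a tensor power. Apart from small factors, a replacement costs only the power $\delta/2$ of the resulting drop in dimension, and these costs telescope.

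The proof has five steps.

- Step (I) defines the states of the procedure and a potential.
- Step (II) restricts one mode to a block of eigenvectors.
- Step (III) selects a tensor power and a number of principal components.
- Step (IV) updates the state and bounds the loss in the potential.
- Step (V) raises the exponent and concludes.

**Step (I).** Let $M$ be the least power of two with $M\ge m$, and set

$$b=\lceil m/\varepsilon\rceil,\quad\delta=\frac1{2b},\quad T=mb,\quad R=\Big\lceil\frac{2T(m+3)}{\varepsilon}\Big\rceil,\quad\zeta=\frac{m+3}{2R}.$$

Then $m\delta/2\le\varepsilon/4$ and $T\zeta\le\varepsilon/4$. With $\ell_0=1+\log_2d$, define

$$J_t=M^{(R+1)^{T-t}}\ \ (0\le t\le T),\qquad K=2m^TJ_0,\qquad C=2\sup_{d\ge2}\ell_0^{T+m}d^{-\varepsilon/2}.$$

The procedure has $b$ rounds, and each round updates the $m$ modes in turn. After $t$ updates, the *state* consists of:

- an integer $\nu\ge1$ and an exponent $\beta\in[0,1/2]$;
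- subspaces $H_i\subset(\mathbb R^d)^{\otimes\nu}$ of dimensions $h_i$, for $i=1,\dots,m$;
- $(\beta,J_t)$-spread polynomial vectors $v_i$ with values in $H_i$.

Put $D=d^\nu$, and let $G$ be the orthogonal projection of $F^{[\nu]}$ onto $H_1\otimes\dots\otimes H_m$. Define

$$V=\tilde E\langle G,v_1\otimes\dots\otimes v_m\rangle,\qquad\Phi=\Big(V\,\|G\|^{-2\beta}\prod_ih_i^{-\delta/2}\Big)^{1/\nu}.$$

We will always have $V>0$, and therefore $G\neq0$. Call mode $i$ *treated* if $h_i^{\delta/2}v_i$ is $(\beta+\delta,J_t)$-spread.

We start with $\nu=1$, $\beta=0$, $H_i=\mathbb R^d$ and $v_i=u$. This is a state because $S_r(u^{\otimes N})\le\tilde E\|u\|^{2N}=1$. Its potential is at least $Cd^{3\varepsilon/4}$.

We stop as soon as $\|G\|^2>\prod_ih_i^{1/2}$. In that case, let $\Pi_i$ project onto $H_i$, and regard $\xi_i=\Pi_i/\sqrt{h_i}$ as a unit vector in $(\mathbb R^d)^{\otimes2\nu}$. Then

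$$\langle F^{[2\nu]},\xi_1\otimes\dots\otimes\xi_m\rangle=\|G\|^2\prod_ih_i^{-1/2}>1,$$

which is the required output with $N=2\nu$. Testing a tensor square on identity matrices is a device from Hayden and Winter (2008).

It remains to show that the procedure stops. Suppose instead that every state satisfies

$$\|G\|^2\le\prod_ih_i^{1/2}\le D^{m/2}. \tag{5}$$

Steps (II)–(IV) describe the update of mode $i$ in a state with $\Phi\ge1$ and $\gamma=\beta+\delta\le1/2$.

**Step (II).** View $G$ as a linear map $\mathcal L:\bigotimes_{j\ne i}H_j\to H_i$. Put

$$\Sigma=\mathcal L\mathcal L^T,\qquad f_0=\mathcal L\Big(\bigotimes_{j\ne i}v_j\Big).$$

Then $\mathrm{tr}\,\Sigma=\|G\|^2$ and $V=\tilde E\langle f_0,v_i\rangle$.

Order the eigenvectors of $\Sigma$ by decreasing eigenvalue, and group those with indices in $[2^a,2^{a+1})$. There are $\ell\le1+\log_2D$ groups. For one group, with projection $P$ of rank $h\le h_i$, we have $\tilde E\langle Pf_0,Pv_i\rangle\ge V/\ell$. The group with index $a$ has at most $2^a$ members, and its eigenvalues are at most $2^{-a}\mathrm{tr}\,\Sigma$. Hence

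$$\|P\Sigma P\|_{op}\le\|G\|^2/h. \tag{6}$$

Let $f=Pf_0$. By (4), $\tilde E\|Pv_i\|^2\le h^\beta$. The Cauchy–Schwarz inequality then gives

$$\tilde E\|f\|^2\ge V^2\ell^{-2}h^{-\beta}. \tag{7}$$

**Step (III).** Write $J=J_{t+1}$, so that $J_t=J^{R+1}$ and $J\ge M$. For $a=0,\dots,R$, define the nondecreasing sequence

$$\theta_a=\max\Big\{\big(S_r(f^{\otimes N})/r^\gamma\big)^{1/N}:1\le N\le J^a,\ r\ge1\Big\}.$$

Taking $N=1$ and $r=h$ and using (7), we get

$$\theta_0\ge V^2\ell^{-2}h^{-2\beta-\delta}\ge V^2D^{-3}. \tag{8}$$

The last inequality uses $\ell\le D$ and $2\beta+\delta\le1$.

For an upper bound, let $N\le J^R$. Since $\|P\mathcal L\|_{op}\le\|G\|$, the polynomial $\|G\|^{2N}\prod_{j\ne i}\|v_j\|^{2N}-\|f\|^{2N}$ is a sum of squares. Since $NM\le J_t$ and $\beta\le1/2$, spreadness gives $\tilde E\|v_j\|^{2NM}\le D^{NM/2}$. Lemma 1 therefore yields

$$\tilde E\|f\|^{2N}\le\|G\|^{2N}\prod_{j\ne i}\big(\tilde E\|v_j\|^{2NM}\big)^{1/M}\le\big(\|G\|^2D^{(m-1)/2}\big)^N.$$

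Thus $\theta_R\le\|G\|^2D^{(m-1)/2}$.

The condition $\Phi\ge1$ gives $V\ge\|G\|^{2\beta}$. Together with (5), this gives $\|G\|^2/V^2\le\|G\|^{2(1-2\beta)}\le D^{m/2}$. By (8), we conclude that $\theta_R/\theta_0\le D^{m+3}$. So there is $a<R$ with

$$\theta_{a+1}\le D^{2\zeta}\theta_a. \tag{9}$$

Let $(N,r)$ attain $\theta_a$. Since $f$ lies in a space of dimension $h$, we have $r\le h^N$. Let $\Pi$ project onto the first $r$ principal components of $f^{\otimes N}$, chosen inside the range of $P^{\otimes N}$. Then

$$\tilde E\|\Pi f^{\otimes N}\|^2=r^\gamma\theta_a^N. \tag{10}$$

**Step (IV).** The new state has $\nu'=\nu N$ and the same $\beta$. For $j\ne i$, set $H_j'=H_j^{\otimes N}$ and $v_j'=v_j^{\otimes N}$. For mode $i$, set

$$H_i'=\mathrm{range}(\Pi),\qquad v_i'=r^{-\delta/2}\theta_{a+1}^{-N/2}\,\Pi f^{\otimes N}.$$

Since $NJ\le J_t$, each $v_j'$ with $j\ne i$ is $(\beta,J)$-spread. Treated modes remain treated, because $h_j'=h_j^N$. For $N'\le J$ we have $NN'\le J^{a+1}$, so (4) gives

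$$S_{r'}\big((\Pi f^{\otimes N})^{\otimes N'}\big)\le S_{r'}(f^{\otimes NN'})\le\theta_{a+1}^{NN'}(r')^\gamma\qquad\text{for all }r'\ge1.$$

Hence mode $i$ is now treated. By Lemma 2 (a), $v_i'$ is also $(\beta,J)$-spread.

The new tensor $G'$, viewed as a map into mode $i$, is $\Pi\mathcal L^{\otimes N}$. By (6),

$$\|G'\|^2=\mathrm{tr}(\Pi\Sigma^{\otimes N})\le r\,(\|G\|^2/h)^N.$$

Since $\Pi f_0^{\otimes N}=\Pi f^{\otimes N}$, equations (9) and (10) give

$$V'=\tilde E\langle\Pi f^{\otimes N},v_i'\rangle=r^{\beta+\delta/2}\theta_a^N\theta_{a+1}^{-N/2}\ge r^{\beta+\delta/2}\big(D^{-\zeta}\theta_0^{1/2}\big)^N.$$

Combining these two bounds with the first inequality of (8), we obtain

$$\big(V'\|G'\|^{-2\beta}r^{-\delta/2}\big)^{1/N}\ge D^{-\zeta}\theta_0^{1/2}h^\beta\|G\|^{-2\beta}\ge D^{-\zeta}\ell^{-1}\,V\|G\|^{-2\beta}h_i^{-\delta/2}.$$

The other dimension factors in $\Phi$ are unchanged, and $\ell\le1+\nu\log_2d\le\ell_0^\nu$. Therefore

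$$\Phi'\ge\Phi/(d^\zeta\ell_0). \tag{11}$$

**Step (V).** At the end of a round, every mode is treated. Replace each $v_i$ by $h_i^{\delta/2}v_i$ and $\beta$ by $\beta+\delta$. The result is again a state. Its potential satisfies

$$\Phi_{\rm new}^\nu=\Phi^\nu\Big(\|G\|^{-2}\prod_ih_i^{1/2}\Big)^\delta\ge\Phi^\nu$$

by (5). By (11) and induction, every state has

$$\Phi\ge Cd^{3\varepsilon/4}(d^\zeta\ell_0)^{-T}\ge Cd^{\varepsilon/2}\ell_0^{-T}\ge2\ell_0^m. \tag{12}$$

In particular, the condition $\Phi\ge1$ needed for each update holds.

After $b$ rounds, $\beta=1/2$ and $J_T=M$. Lemma 2 (b) then gives

$$\Phi^\nu\le V/\|G\|\le(1+\nu\ln d)^{m/4}\le\ell_0^{\nu m}.$$

This contradicts (12), so the procedure stops.

Finally, we check the degrees. By induction, after $t$ updates,

$$\nu J_t\le J_0,\qquad\deg v_i\le m^t\nu.$$

Every polynomial used in the next update has degree at most $2m^{t+1}\nu J_t\le K$. Lemma 2 (b) uses degree at most $Mm^T\nu\le K$ in each of $u$ and $u'$. Also $2\nu\le K$. All arrays have size $d^{O(K)}$, and every choice is made by comparing computed moments and eigenvalues. ∎

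### 3.3 Proof of Theorem 2

Let $F=Ex^{\otimes q}$. A mean in finite dimension is a finite convex combination of values, so $F$ has the form required by Lemma 3. That lemma and Theorem 1 give $\mathrm{sos}_K(F)\le Cd^\varepsilon B^q$.

The rest is the usual duality argument. Suppose that (3) is not a sum of squares. The cone of sums of squares of degree $K$ is closed. Hence some linear functional $\Lambda$ on forms of degree $K$ is nonnegative on squares and negative on (3). After adding a small multiple of integration over the sphere and rescaling, we may assume that $\Lambda\|u\|^K=1$.

For a form $g$ of degree $j\le K$, put $\tilde Eg=\Lambda(\|u\|^{K-j}g)$ if $j$ is even, and $\tilde Eg=0$ otherwise. This functional respects the sphere constraint. Modulo $\|u\|^2-1$, the even and odd parts of a polynomial of degree at most $K/2$ each agree with a form of degree $K/2$ or $K/2-1$. Their squares have nonnegative values, and their product has value zero. So $\tilde E$ is a pseudo-expectation with $\tilde EF(u)>Cd^\varepsilon B^q$, a contradiction. ∎

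### 3.4 Proof of Theorem 3

(a) Assume $\mathrm{OPT}>0$, and let $F=\sum_lM_l^{\otimes q/2}$. Solve the program $\mathrm{sos}_K(F)$, whose value is at least $\mathrm{OPT}^{q/2}$. Theorem 1 and Lemma 3 produce a unit vector $u$ with $F(u)\ge\mathrm{OPT}^{q/2}/(Cd^\varepsilon)$. Put

$$y_l=u^TM_lu,\qquad w_l=(y_l/\|y\|_{q/2})^{q/2-1}.$$

Then $\|w\|_{q/(q-2)}=1$ and $\lambda_1(\sum_lw_lM_l)\ge\sum_lw_ly_l=F(u)^{2/q}$.

(b) Take $M_l=a_la_l^T$ and output the vector $u$ from part (a).

(c) Let $F$ be the symmetric coefficient tensor, which has nonnegative entries. We use the multiplicativity observed by Zhu, Chen, and Hayashi (2010). Write unit vectors as $\xi_i=\sum_ae_a\otimes\xi_{i,a}$. Then

$$\langle F^{[N]},\xi_1\otimes\dots\otimes\xi_m\rangle\le\|F^{[N-1]}\|_{\rm inj}\sum_{a_1,\dots,a_m}F_{a_1\cdots a_m}\prod_i\|\xi_{i,a_i}\|\le\|F^{[N-1]}\|_{\rm inj}\|F\|_{\rm inj}.$$

So the maximum in (2) equals $\|F\|_{\rm inj}$. For symmetric tensors, $\|F\|_{\rm inj}=\max_{\|u\|=1}|F(u)|$ (Banach, 1938). Here this equals $\max_{\|u\|=1}F(u)$ by nonnegativity. Hence $\mathrm{sos}_K(F)$, with $K$ chosen for order $m$, is the required approximation. ∎

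### 3.5 Proof of Theorem 4

(a) For a symmetric matrix $W\in[0,1]^{n\times n}$ with row sums $n_0$, put

$$F_W(u)=\frac1{nn_0}\sum_{i,j}W_{ij}\langle x_i-x_j,u\rangle^q.$$

By semidefinite programming, find such a $W$ for which $\|u\|^{K-q}\{2^qCp^\varepsilon\|u\|^q-F_W(u)\}$ is a sum of squares. The matrix $W^*_{ij}=1\{c(i)=c(j)\}$ is feasible. Indeed, $F_{W^*}(u)\le2^q\|u\|^q$ by (A.1) and Minkowski's inequality, so Theorem 2 applies.

Draw $(i,j)$ with probability $W_{ij}/(nn_0)$. Both marginals are uniform. For a unit vector $u$, Minkowski's inequality gives

$$E\langle\mu_{c(i)}-\mu_{c(j)},u\rangle^q\le\{2(Cp^\varepsilon)^{1/q}+2\}^q\le4^qCp^\varepsilon.$$

Taking $u$ parallel to $\mu_a-\mu_b$ bounds the probability of $(c(i),c(j))=(a,b)$. Summing over $a\ne b$, we get

$$\eta=P\{c(i)\ne c(j)\}\le4^qCk^2p^\varepsilon\Delta^{-q}.$$

The rows of $W$ satisfy $\sum_i\|W_i-W_i^*\|_1=2\eta nn_0$. Call $i$ *good* if $\|W_i-W_i^*\|_1<n_0/4$, and *bad* otherwise. At most $8\eta n$ indices are bad. Call $i$ and $j$ *neighbors* if $\|W_i-W_j\|_1\le n_0/2$. Good indices of one class are neighbors. Good indices of different classes have rows more than $3n_0/2$ apart, so they have no common neighbor.

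Order the indices uniformly at random, and label each index by its first neighbor. Suppose that class $a$ has $g_a>0$ good indices, which together have $b_a$ bad neighbors. With probability $g_a/(g_a+b_a)$, the first of these $g_a+b_a$ indices is good. On that event, all good indices of class $a$ share a label that no good index of another class receives. The expected number of errors is therefore at most

$$8\eta n+\sum_a\frac{g_ab_a}{g_a+b_a}\le16\eta n.$$

(b) If $p\le k$, use part (a). Otherwise, write the sample covariance as $n^{-1}\sum_iz_iz_i^T+S_B$, where

$$S_B=k^{-1}\sum_a(\mu_a-\bar\mu)(\mu_a-\bar\mu)^T$$

has rank less than $k$. By (A.3), the $(k+1)$-th eigenvalue of the sample covariance is at most $\sigma^2+1/k$. So every unit vector $v$ orthogonal to the first $k$ principal components satisfies $v^TS_Bv\le2/k$, and

$$\langle\mu_a-\mu_b,v\rangle^2\le2k\,v^TS_Bv\le4.$$

Projection onto these components preserves (A.1) and leaves a separation of at least $\Delta-2$. The proof of part (a), which only needs a positive separation, now applies in dimension $k$. ∎
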